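# Classifier-Free Gibbs-like Guidance Weights Modes along a Minimum Spanning Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free Gibbs-like guidance (CFGiG) alternates Gaussian noising at a level $\sigma_*$ with guided denoising. It is meant to sample the data distribution tilted by the $w$-th power of the classifier, because the Rényi term that guidance omits is negligible at low noise. We ask which weights CFGiG gives to separated modes, and determine them for mixtures of arbitrary compact connected components, with or without Gaussian smoothing. First, as $\sigma_*\to0$ and uniformly in the number of iterations, the weights follow an explicit reversible random walk on the minimum spanning tree of the modes. Second, the equilibrium of this walk is not the tilted distribution. Where the classifier grows by a factor $\lambda$ across an edge, tilting multiplies the conditional odds by $\lambda^{w-1}$, whereas CFGiG multiplies them by a root of a quadratic that never exceeds $2w-1$. Consequently, no choice of the number of iterations makes the sampler consistent, and its stationary law can concentrate on a mode with the lowest classifier probability.

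## 1 Introduction

Classifier-free guidance (CFG) [2] strengthens the conditioning of a diffusion model by extrapolating from the unconditional denoiser through the conditional one. It is often described as sampling a tilted distribution, but a single guided pass does not do so [3, 4].

Moufad et al. [1] traced this discrepancy to a missing gradient of a Rényi divergence, which is $O(\sigma^2)$ at noise level $\sigma$ for smooth positive densities. Their sampler, CFGiG, therefore uses strong guidance only at low noise: it repeatedly adds noise of size $\sigma_*$ and removes it with CFG. For a one-dimensional Gaussian, they prove that its stationary law approaches the tilted distribution as $\sigma_*\to0$.

On multimodal data, tilting must also move mass between modes. A chain driven by small noise can do this only through rare excursions into the gaps between them. These gaps are where the Rényi term remains large.

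**Contributions.** We determine the law of CFGiG on separated mixtures, in any dimension and without regularity assumptions on the components.

- Proposition 1 reduces the sampler, uniformly over all iterations, to a random walk on the minimum spanning tree of the modes. The rates and the stationary law are explicit.
- Corollary 1 identifies the successive plateaus of the sampler. Corollary 2 shows that no iteration count recovers the tilted distribution.
- Corollary 3 shows that iterated guidance can reverse the preference of the classifier.

The results cover well-separated isotropic Gaussian mixtures at every fixed $\sigma_*$, and the limiting bias there does not depend on $\sigma_*$.

## 2 Background

**Diffusion models.** For a finite measure $\nu$ on $\mathbb R^d$, write $\nu^\sigma=\nu*\mathcal N(0,\sigma^2\mathbf I)$, identified with its density when $\sigma>0$. The posterior at level $\sigma$ given $x$ is proportional to $e^{-|x-z|^2/2\sigma^2}\nu(\mathrm dz)$. Its mean is the denoiser
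$$D_\sigma[\nu](x)=x+\sigma^2\nabla\log\nu^\sigma(x).$$
We write $\|\zeta\|=|\zeta|(\mathbb R^d)$ for the total variation norm and $Z$ for a standard Gaussian vector.

**Classifier-free guidance.** Fix a context and a scale $w>1$. Let $p$ be the data distribution and $g(x)$ the probability of the context given $x$. The conditional and tilted distributions are $q\propto gp$ and $\pi\propto g^wp$. CFG integrates the probability flow ODE [5]
$$\frac{\mathrm dx_\sigma}{\mathrm d\sigma}=\frac{x_\sigma-D^{\sf cfg}_\sigma(x_\sigma)}{\sigma},\qquad D^{\sf cfg}_\sigma=wD_\sigma[q]+(1-w)D_\sigma[p],\tag{2.1}$$
towards smaller $\sigma$. With $g_\sigma=(gp)^\sigma/p^\sigma$ and $u_\sigma=g_\sigma^wp^\sigma$, the right-hand side of the ODE is $-\sigma\nabla\log u_\sigma$.

**Gibbs-like guidance.** We allow the data to be smoothed at a level $s\ge0$, so that the unconditional and conditional laws are $p^s$ and $q^s$. Put
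$$\bar\sigma^2=s^2+\sigma_*^2,\qquad\rho=s/\bar\sigma\in[0,1),$$
and let $F$ be the flow of (2.1) from level $\bar\sigma$ to level $s$. With exact denoisers and exact integration, CFGiG [1, Algorithm 1] for $(p^s,q^s)$ is the chain
$$Y^{(r)}=X^{(r)}+\sigma_*Z^{(r+1)},\qquad X^{(r+1)}=F(Y^{(r)}),\tag{2.2}$$
where the $Z^{(r)}$ are independent standard Gaussians. Its intended target is $u_s$, normalized. For $s=0$ this is $\pi$.

## 3 Gibbs-like guidance on separated modes

**The model.** We make two assumptions.

**(A1)** $p=\sum_{k=1}^na_k\nu_k$ with $n\ge2$ and $a_k>0$. The probability measures $\nu_k$ have disjoint, compact, connected supports $S_k$, and $g$ equals a constant $\gamma_k>0$ on $S_k$.

**(A2)** The distances $\Delta_{kl}=\operatorname{dist}(S_k,S_l)$, $k<l$, are distinct.

The modes may be atoms, manifolds, connected fractals or smooth bumps, and their dimensions may differ. The conditional and tilted laws are mixtures of the same modes, with normalized weights
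$$b_k\propto a_k\gamma_k,\qquad\pi_k\propto b_k\gamma_k^{w-1}.$$
All limits are taken as $\sigma_*\to0$ with $\rho\in[0,1)$ fixed. The case $\rho=0$ is that of fixed, unsmoothed data.

This setting favors CFGiG. Near the modes, the missing Rényi gradient is exponentially small in $\sigma^{-2}$. The CFG marginals also carry the correct weights (Appendix A.1):
$$\Big\|u_\sigma-\sum_ka_k\gamma_k^w\nu_k^\sigma\Big\|\le Ce^{-c/\sigma^2}.\tag{3.1}$$

**The effective tilt.** For $\lambda>0$, let $\psi_w(\lambda)$ be the positive root of
$$\lambda\psi^2-(2w-1)(\lambda-1)\psi-1=0.\tag{3.2}$$

> **Lemma 1.** The function $x\mapsto\log\psi_w(e^x)$ is odd and increasing, and it is strictly concave on $[0,\infty)$. It has slope $w-1$ at zero and limit $\log(2w-1)$ at infinity. In particular, for $\lambda>1$,
> $$1<\psi_w(\lambda)<\min\{\lambda^{w-1},\,2w-1\}.$$

Let $T$ be the minimum spanning tree on $\{1,\dots,n\}$ for the lengths $\Delta_{kl}$. Since $\psi_w(1/\lambda)=1/\psi_w(\lambda)$, there is a unique probability vector $\mu$ such that
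$$\frac{\mu_j}{\mu_i}=\frac{b_j}{b_i}\,\psi_w\!\Big(\frac{\gamma_j}{\gamma_i}\Big)\qquad\text{for every edge }\{i,j\}\text{ of }T.\tag{3.3}$$
Define the overlaps $\omega_{kl}=\int\min(\nu_k^{\bar\sigma},\nu_l^{\bar\sigma})$. For small $\sigma_*$, let $P$ be the stochastic matrix whose only nonzero off-diagonal entries are
$$P(i,j)=\tfrac12\,\omega_{ij}\sqrt{\mu_j/\mu_i},\qquad\{i,j\}\in T.\tag{3.4}$$
It is reversible with respect to $\mu$. Our main result is the following.

> **Proposition 1.** Assume (A1)–(A2), and let $X^{(0)}\sim\sum_km_k\nu_k^s$ for a probability vector $m$. Then, uniformly in $m$,
> $$\sup_{R\ge0}\Big\|\mathsf{Law}(X^{(R)})-\sum_k(mP^R)_k\,\nu_k^s\Big\|\longrightarrow0.$$
> The chain has a unique stationary law, whose total variation distance to $\sum_k\mu_k\nu_k^s$ tends to zero.

All proofs are in Appendix A. Informally, a change of mode happens when the noisy sample lands near the middle of a gap. The flow then sends it to the side towards which the guided denoiser points. At the dividing surface, let the conditional posterior odds of $i$ against $j$ be $\psi$. The unconditional odds are then $\lambda\psi$, where $\lambda=\gamma_j/\gamma_i$. The guided denoiser is undecided when
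$$\frac{w}{1+\psi}-\frac{w-1}{1+\lambda\psi}=\frac12,$$
which is (3.2). Tilting extrapolates log-odds, whereas CFG extrapolates posterior probabilities. Probabilities are bounded, so the effect saturates.

**Dependence on the number of iterations.** Edge $\{i,j\}$ becomes active after about $\exp(\Delta_{ij}^2/8\bar\sigma^2)$ iterations. The modes therefore merge in the order of single-linkage clustering [20].

> **Corollary 1.** In the setting of Proposition 1, let $8\bar\sigma^2\log R\to h^2$, where $h\in[0,\infty]$ is not the length of an edge of $T$. Delete the edges longer than $h$. If mode $k$ lies in the component $\mathcal C$ of the resulting forest, its weight after $R$ iterations tends to $m(\mathcal C)\,\mu_k/\mu(\mathcal C)$.

For bounded $R$ the initial weights are retained, in agreement with the preservation of diversity observed in [1]. One might hope that an intermediate $R$ gives the tilted weights. It does not.

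> **Corollary 2.** Assume (A1)–(A2) and that the $\gamma_k$ are not all equal. If $X^{(0)}\sim q^s$, then
> $$\liminf_{\sigma_*\to0}\ \inf_{R\ge0}\Big\|\mathsf{Law}(X^{(R)})-\frac{u_s}{\|u_s\|}\Big\|>0.$$

Retuning the scale does not in general repair the stationary law either. Suppose that two edges of $T$ have different nonzero values of $|\log(\gamma_j/\gamma_i)|$. Then strict concavity in Lemma 1 shows that $\mu_k$ is not proportional to $a_k\gamma_k^{w'}$ for any $w'$.

## 4 Related works

**Analyses of guidance.** The closest result is [1, Proposition 3], which treats the stationary law of CFGiG for a one-dimensional Gaussian. We know of no published determination of this law for multimodal data. Our results are compatible with [1, Propositions 2 and 3], which fix a positive smooth density before letting the noise vanish.

A single guided pass is studied in [3, 4, 6, 8, 9]. For one pass, guidance raises classifier confidence in Gaussian mixtures under suitable conditions [6], and it lowers the mean reciprocal classifier probability for general data [7]. Corollary 3 below shows that such guarantees fail for the iterated scheme. The evolution equation for $u_\sigma$ underlies the Feynman–Kac correctors of [10]. Its form along trajectories, (A.4) below, appears in [11].

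**Noising–denoising chains.** Alternating noise with ODE denoising is also the basis of Restart sampling [12]. Chains with stochastic denoising include the proximal sampler [13] and those of [15, 16]. With exact unguided denoising, the invariant law is known by construction and the issue is mixing. We borrow from [13, 14] the idea of obtaining $\chi^2$ contraction from the noising step.

**Metastability.** Reducing a small-noise process to a finite chain with a hierarchy of time scales is classical [17, 18]. So is Landauer's observation that the dynamics in rarely visited regions can set the relative weights of stable states [19]. Here the chain need not be reversible and its invariant law is not known in advance. The two directions of each edge have the same exponential cost, so the answer lies entirely in the prefactors.

## 5 Examples

**Size of the bias.** The table gives $\psi_w(\lambda)$, computed from (3.2), with the intended factor $\lambda^{w-1}$ in parentheses. Both guidance scales are used in the experiments of [1].

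| | $\lambda=2$ | $\lambda=10$ | $\lambda=100$ |
|---|---|---|---|
| $w=2$ | 1.78 (2) | 2.74 (10) | 2.97 (100) |
| $w=5$ | 4.61 (16) | 8.11 ($10^4$) | 8.91 ($10^8$) |

**Gaussian mixtures.** Let $z_1,\dots,z_n$ have distinct positive pairwise distances. Take the unconditional and conditional laws to be $\sum_ka_k\mathcal N(Lz_k,s^2\mathbf I)$ and $\sum_kb_k\mathcal N(Lz_k,s^2\mathbf I)$. Fix any $s,\sigma_*>0$ and let $L\to\infty$. After rescaling space by $1/L$, Proposition 1 applies with point masses $\nu_k$. The stationary weights therefore tend to $\mu$, however small $\sigma_*$ is compared with $s$.

**Reversal of guidance.** By Lemma 1, two small increases of the classifier outweigh one decrease of the same total size. This imbalance accumulates along the tree.

> **Corollary 3.** For all $w>1$, $\lambda>1$ and $\varepsilon\in(0,1)$, there is a finitely supported $p$ on $\mathbb R$ satisfying (A1)–(A2), with all $\gamma_k\in[\lambda^{-2},1]$, $\gamma_1=1$ and $\gamma_n=\lambda^{-2}$, such that
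> $$b_1\ge1-\varepsilon,\qquad\pi_1\ge1-\varepsilon,\qquad\mu_n\ge1-\varepsilon.$$

## 6 Conclusion

On separated mixtures, CFGiG reproduces the shape of each mode, but its stationary weights are given by the tree law (3.3). The Rényi term affects these weights at order one, even though it is exponentially small near the data. By (3.1), a sampler whose stationary law is the CFG marginal at low noise would not have this bias.

Our results are asymptotic and assume exact denoisers. The stationary regime takes exponentially many iterations to reach, although Proposition 1 and Corollary 2 cover every iteration count. We have not treated classifiers that vanish on some modes or vary within a mode, nor the regime $\rho\to1$.

## A Proofs

Put $\tau=\bar\sigma^{-2}$. All statements are for large $\tau$. The positive constants $c,C$ may depend on $d,w,\rho$, the mixture and auxiliary parameters already fixed. They do not depend on $\tau$, the iteration index or the initial weights.

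Let $S=\bigcup_kS_k$ and $\delta(x)=\operatorname{dist}(x,S)$. Partition $\mathbb R^d$ into cells $V_k$ according to the nearest mode, breaking ties by index. For an index set $I$, put
$$S_I=\bigcup_{k\in I}S_k,\quad V_I=\bigcup_{k\in I}V_k,\quad\nu_I=\sum_{k\in I}\nu_k,\quad\delta_I=\operatorname{dist}(\cdot,S_I).$$
Let $\Delta_{\min},\Delta_{\max}$ be the extreme values of the $\Delta_{kl}$. Let $K$ be the transition kernel of $(X^{(r)})$, and put $m_k^{(r)}=\mathbb P(X^{(r)}\in V_k)$.

### A.1 Preliminary estimates

If $\nu$ has compact support $A$, then $\inf_{z\in A}\nu(B(z,\varepsilon))>0$ for every $\varepsilon>0$. Comparing with a small ball around a nearest point of $A$ gives two facts.

- **(L1)** Uniformly in $x$, the posterior gives mass $O(e^{-c/\sigma^2})$ to $\{z:|z-x|>\operatorname{dist}(x,A)+\varepsilon\}$.
- **(L2)** As $\sigma\to0$, $-2\sigma^2\log\nu^\sigma(x)\to\operatorname{dist}(x,A)^2$ uniformly on bounded sets.

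From (L1) we obtain a third.

- **(L3)** Suppose $x$ is closer to $S_l$ than to the other modes by a fixed margin. Then, up to $O(e^{-c/\sigma^2})$, the denoisers of $p,q,\pi$ agree at $x$, and
$$g_\sigma=\gamma_l,\qquad\nabla\log g_\sigma=0,\qquad\nu_k^\sigma/p^\sigma=\mathbf 1_{k=l}/a_l.$$

Since $p^\sigma(\delta\ge\Delta_{\min}/3)=O(e^{-c/\sigma^2})$, (L3) implies (3.1). By (L2), uniformly for $z\in S$ and bounded $y$,
$$\mathrm N(y;z,\bar\sigma^2\mathbf I)\le e^{o(\tau)}p^{\bar\sigma}(y).\tag{A.1}$$
For disjoint $I,J$ and $\alpha>0$, we have
$$\int_{\max(\delta_I,\delta_J)\ge\alpha}\min(\nu_I^{\bar\sigma},\nu_J^{\bar\sigma})\le n\,\mathbb P(\bar\sigma|Z|\ge\alpha)=e^{-\tau(\alpha^2/2+o(1))}.\tag{A.2}$$
Taking $\alpha=\Delta_{kl}/2$ bounds $\omega_{kl}$ from above. Applying (L2) near the midpoint of a closest pair bounds it from below. Hence
$$\omega_{kl}=e^{-\tau(\Delta_{kl}^2/8+o(1))}.\tag{A.3}$$

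> **Lemma 2.** The map $F$ is defined almost everywhere, including when $s=0$, and the following hold.
>
> (a) $F_\#u_{\bar\sigma}\le u_s$. For $0\le\sigma\le\bar\sigma$, the flow carries any measure bounded by $Mp^{\bar\sigma}$ to one bounded by $CMp^\sigma$.
>
> (b) If $x_{\bar\sigma}\sim\nu_k^{\bar\sigma}$ and $\alpha>0$, then
> $$\mathbb P\Big(\delta(x_\sigma)\ge\alpha\sqrt{\sigma/\bar\sigma}\ \text{ for some }\sigma\in(0,\bar\sigma]\Big)\le e^{-\tau(\alpha^2/2-o(1))}.$$

*Proof.* Away from $\sigma=0$ the vector field is smooth and globally Lipschitz. The heat equation for $p^\sigma$ and $q^\sigma$ gives
$$\partial_\sigma u_\sigma=\sigma\operatorname{div}\nabla u_\sigma-\sigma w(w-1)|\nabla\log g_\sigma|^2u_\sigma.$$
A transported density satisfies $\partial_\sigma f_\sigma=\sigma\operatorname{div}(f_\sigma\nabla\log u_\sigma)$. Therefore, as in [11],
$$\frac{f_\sigma}{u_\sigma}(x_\sigma)=\frac{f_{\bar\sigma}}{u_{\bar\sigma}}(x_{\bar\sigma})\exp\Big(-w(w-1)\int_\sigma^{\bar\sigma}\varsigma\,|\nabla\log g_\varsigma(x_\varsigma)|^2\,\mathrm d\varsigma\Big).\tag{A.4}$$
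Since $\min_k\gamma_k\le g_\sigma\le\max_k\gamma_k$, this proves (a) at positive levels.

For any probability measure $\nu$, we have $\int|x-D_\sigma[\nu]|\,\mathrm d\nu^\sigma\le\sigma\sqrt d$. Also $p^\sigma\le Cq^\sigma$. A trajectory started from $p^{\bar\sigma}$ therefore has $\mathbb E|\mathrm dx_\sigma/\mathrm d\sigma|\le C$, so it converges almost surely as $\sigma\to0$. Taking weak limits and using (3.1) proves (a) at level zero.

For (b), write $\sigma=\bar\sigma e^{-v}$ and $W_v=e^{v/2}\delta(x_\sigma)$. The denoiser $D^{\sf cfg}$ is bounded, so $|\dot W_v|\le Ce^{v/2}$ while $W_v\le\alpha$. Fix $\alpha'\in(0,\alpha)$. If $W_0<\alpha'$ and $W$ reaches $\alpha$, then
$$C\int_0^\infty e^{v/2}\mathbf 1_{W_v\ge\alpha'}\,\mathrm dv\ge\alpha-\alpha'.$$
By (a), $\mathbb P(W_v\ge\alpha')\le C\,\mathbb P(|Z|\ge\alpha'\sqrt\tau e^{v/2})$. Markov's inequality now bounds the probability in (b) by $e^{-\tau(\alpha'^2/2-o(1))}$. Let $\alpha'\uparrow\alpha$. ∎

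The derivative of $x_\sigma/\sigma$ is $-D^{\sf cfg}_\sigma/\sigma^2$, so
$$|F(y)|\le\rho|y|+C.\tag{A.5}$$
Thus $|Y^{(r)}|\le C+\bar\sigma\sum_{k\le r}\rho^k|Z_k|$ for standard Gaussians $Z_k$. By Jensen's inequality, $\mathbb E\exp\big(\tfrac14(1-\rho)^2(\sum_k\rho^k|Z_k|)^2\big)\le2^{d/2}$. We can therefore fix a closed ball $B$ such that, for every initial weight vector and every $r$,
$$\mathbb P(Y^{(r)}\notin B)\le e^{-\tau\Delta_{\max}^2}.\tag{A.6}$$

### A.2 Crossing an edge

Fix an edge $\{i,j\}$ of $T$. Removing it splits the indices into $I\ni i$ and $J\ni j$. Put $\Delta=\Delta_{ij}$ and $\omega=\int\min(\nu_I^{\bar\sigma},\nu_J^{\bar\sigma})$.

By minimality of $T$ and (A2), every other pair $(k,l)\in I\times J$ has $\Delta_{kl}>\Delta$. Hence (A.3) gives $\omega_{kl}=o(\omega)$ for those pairs, and $\omega\sim\omega_{ij}$. Define
$$\ell_\sigma=\log\frac{\nu_J^\sigma}{\nu_I^\sigma},\qquad\ell=\ell_{\bar\sigma},\qquad A_+(l)=\nu_I^{\bar\sigma}(\ell\ge l),\qquad A_-(l)=\nu_J^{\bar\sigma}(\ell<l).$$

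> **Lemma 3.** (a) For every $l\in\mathbb R$, $A_\pm(l)\sim\frac12\omega e^{\mp l/2}$.
>
> (b) For $k\in I$, $\ \nu_k^sK(V_J)=\mathbf 1_{k=i}P(i,j)+o(\omega)$. The symmetric statement holds for $k\in J$.

*Proof.* **Step 1: the middle of the gap.** Let $\mathcal M=\{\max(\delta_I,\delta_J)\le\Delta/2\}$, a nonempty compact set. For $x\in\mathcal M$, any nearest points $z\in S_I$ and $z'\in S_J$ satisfy
$$\Delta\le|z-z'|\le|z-x|+|x-z'|\le\Delta.$$
So $x$ is their midpoint. They are therefore unique, they lie in $S_i$ and $S_j$, and they depend continuously on $x$.

Fix $\theta>0$. Choose a smooth vector field $e$ on $\mathbb R^d$ that is within $\theta$ of $(z'-z)/\Delta$ on $\mathcal M$. Write $\mathcal M^h$ for the open $h$-neighborhood of $\mathcal M$.

By compactness and (L1), there is $h>0$ with the following property, uniformly for $x\in\mathcal M^h$ and $\sigma\le\bar\sigma$. Up to mass $o(1)$, the posterior of $\nu_I$ lies in $S_i$ within $O(\theta)$ of $x-\frac\Delta2e(x)$, and that of $\nu_J$ lies in $S_j$ within $O(\theta)$ of $x+\frac\Delta2e(x)$. The constants in $O(\theta)$ do not depend on $\theta$. With $t=\sigma^{-2}$, it follows that on $\mathcal M^h$ we have $|e|=1+O(\theta)$ and
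$$\nabla\log\nu_I^\sigma=t\big(-\tfrac\Delta2e+O(\theta)\big),\qquad\nabla\ell_\sigma=t\big(\Delta e+O(\theta)\big),\qquad\partial_t\ell_\sigma=O(\theta).\tag{A.7}$$
The last estimate holds because $2\partial_t\ell_\sigma$ is the difference of the two posterior means of $|x-z|^2$.

The posterior odds of $S_J$ against $S_I$ are $(1+o(1))e^{\ell_\sigma}b_j/b_i$ under $q$, and likewise with $a_j/a_i$ under $p$. Hence, on $\mathcal M^h$,
$$D_\sigma^{\sf cfg}(x)-x=\tfrac\Delta2H(\ell_\sigma)\,e+O(\theta),\tag{A.8}$$
where
$$H(l)=w\tanh\frac{l+\log(b_j/b_i)}2-(w-1)\tanh\frac{l+\log(a_j/a_i)}2.$$
Finally, compactness gives $c_h>0$ such that
$$\max(\delta_I,\delta_J)\ge\Delta/2+c_h\quad\text{outside }\mathcal M^{h/2}.\tag{A.9}$$

**Step 2: proof of (a).** Let $\varphi\in C_c^\infty(\mathbb R)$ and $\Phi(l)=\int_{-\infty}^l\varphi$. Both functions vanish near $-\infty$, so
$$(|\varphi(\ell)|+|\Phi(\ell)|)\,\nu_I^{\bar\sigma}\le C_\varphi\min(\nu_I^{\bar\sigma},\nu_J^{\bar\sigma}).$$
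Take a smooth cutoff $0\le\chi\le1$, supported in $\mathcal M^h$ and equal to one on $\mathcal M^{h/2}$. Expand the identity $\int\operatorname{div}(\chi\,\Phi(\ell)\,\nu_I^{\bar\sigma}e)=0$ using (A.7), and divide by $\tau\Delta$. This gives
$$\int\chi\,\big(\varphi(\ell)-\tfrac12\Phi(\ell)\big)\nu_I^{\bar\sigma}=O(\theta\omega)+o(\omega).$$
By (A.2) and (A.9), removing $\chi$ costs $o(\omega)$. Since $\theta$ is arbitrary, Fubini's theorem yields
$$\int\big(\varphi'(l)-\tfrac12\varphi(l)\big)A_+(l)\,\mathrm dl=o(\omega).$$

The functions $A_\pm/\omega$ are monotone and locally uniformly bounded, so Helly's selection theorem applies. By the last display, every subsequential limit of $A_+/\omega$ has the form $c_+e^{-l/2}$. By symmetry, the corresponding limit of $A_-/\omega$ is $c_-e^{l/2}$. The identity $\mathrm dA_-=-e^l\,\mathrm dA_+$ gives $c_+=c_-$. Finally, $A_+(0)+A_-(0)=\omega$ gives $c_\pm=1/2$.

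**Step 3: the dividing surface.** Put $\lambda=\gamma_j/\gamma_i$ and $\psi=e^{-l}b_i/b_j$. Then
$$H(l)=w\frac{1-\psi}{1+\psi}-(w-1)\frac{1-\lambda\psi}{1+\lambda\psi}=\frac{1+(2w-1)(\lambda-1)\psi-\lambda\psi^2}{(1+\psi)(1+\lambda\psi)}.$$
By (3.2) and (3.3), $H(l)$ has the sign of $l-l_*$, where $l_*=\log(\mu_i/\mu_j)$.

In the time $t=\sigma^{-2}$, the ODE reads $\dot x=(D^{\sf cfg}-x)/2t$. Inside $\mathcal M^h$, (A.7) and (A.8) give
$$\frac{\mathrm d}{\mathrm dt}\ell_\sigma(x_\sigma)=\frac{\Delta^2}4H(\ell_\sigma)+O(\theta).$$
Fix $\varepsilon>0$. Choose $\theta$ so small that this derivative is positive when $\ell_\sigma=l_*+\varepsilon$ and negative when $\ell_\sigma=l_*-\varepsilon$. Each of the inequalities $\ell_\sigma\ge l_*+\varepsilon$ and $\ell_\sigma\le l_*-\varepsilon$ is then preserved while the trajectory stays in $\mathcal M^h$.

**Step 4: proof of (b).** For small $\kappa>0$, call $y$ *good* if the trajectory from $x_{\bar\sigma}=y$ satisfies $\delta(x_\sigma)\le(\Delta/2+\kappa)\sqrt{\sigma/\bar\sigma}$ for all $\sigma\le\bar\sigma$. By Lemma 2(b), the remaining points have mass $o(\omega)$ under each $\nu_k^{\bar\sigma}$.

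Define $\sigma_1$ by $(\Delta/2+\kappa)\sqrt{\sigma_1/\bar\sigma}=\Delta/2-\kappa$. A good trajectory moves by $O(\kappa)$ before level $\sigma_1$. Choose $\kappa<c_h/2$ so that this displacement is less than $\min(h/2,c_h)$ and $\sigma_1>s$. From level $\sigma_1$ on, the trajectory lies in one of the disjoint closed sets $\{\delta_I\le\Delta/2-\kappa\}$ and $\{\delta_J\le\Delta/2-\kappa\}$. By continuity it stays in the same one.

Let $y$ be good with $\ell(y)\ge l_*+\varepsilon$. We claim that the trajectory lies in the second set, so that $F(y)\in V_J$.

- If $y\in\mathcal M^{h/2}$, Step 3 gives $\ell_{\sigma_1}(x_{\sigma_1})\ge l_*+\varepsilon$. This excludes the first set, on which $\ell_{\sigma_1}\to-\infty$ uniformly by (L2).
- If $y\notin\mathcal M^{h/2}$, one of $\delta_I(y),\delta_J(y)$ is at most $\Delta/2+\kappa$ and the other is at least $\Delta/2+c_h$. By (L2) and the lower bound on $\ell(y)$, the larger one is $\delta_I(y)$. Hence $\delta_I(x_{\sigma_1})>\Delta/2$.

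Symmetrically, a good $y$ with $\ell(y)\le l_*-\varepsilon$ has $F(y)\in V_I$. Therefore
$$A_+(l_*+\varepsilon)-o(\omega)\le\nu_I^sK(V_J)\le A_+(l_*-\varepsilon)+o(\omega).$$
Since $\varepsilon$ is arbitrary, (a) gives $\nu_I^sK(V_J)\sim\frac12\omega e^{-l_*/2}\sim P(i,j)$. For $k\in I\setminus\{i\}$, we have $\nu_k^{\bar\sigma}(\ell\ge l_*-\varepsilon)\le C\sum_{l\in J}\omega_{kl}=o(\omega)$. So only $k=i$ contributes. ∎

### A.3 Equilibrium inside the modes

Let $\eta_k=\nu_k^sK-\nu_k^s$. By Lemma 2(a), $|\eta_k|\le Cp^s$. In this subsection, $X_0$ denotes an unsmoothed data point, $X_s=X_0+sZ'$ and $Y=X_s+\sigma_*Z$, with independent standard Gaussians $Z,Z'$.

> **Lemma 4.** There is $c_0>0$ such that $\|\eta_k\|\le e^{-c_0\tau}$, and $|\eta_k|^{\sigma_*}\le e^{-c_0\tau}p^{\bar\sigma}$ on $B$.

*Proof.* We have $F_\#u_{\bar\sigma}\le u_s$, and by (3.1) the two masses differ by $O(e^{-c\tau})$. Using (3.1) again gives $\|\sum_ka_k\gamma_k^w\eta_k\|=O(e^{-c\tau})$. Lemma 2(b) with $\alpha=\Delta_{\min}/3$ shows that $|\eta_k|$ has mass $O(e^{-c\tau})$ outside $V_k$. Restricting the sum to $V_k$ proves the first claim.

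If $\rho=0$, then $\eta_k$ is supported on $S$, and the second claim follows from the first and (A.1).

Suppose $\rho>0$. Let $\mathcal P$ be the compact set of pairs $(y,z)\in B\times S$ with $|y-z|=\delta(y)$. For such a pair and $\sigma\in[s,\bar\sigma]$, put
$$\xi_\sigma=z+\rho\,(\sigma/\bar\sigma)(y-z).$$
For $z'\in S$, the function $\xi\mapsto|\xi-z'|^2-|\xi-z|^2$ is affine and is nonnegative at $y$. Hence
$$|\xi_\sigma-z'|^2-|\xi_\sigma-z|^2\ge(1-\rho)|z-z'|^2.$$
This has two consequences, both uniform over $\mathcal P$. First, $D_\sigma[p](\xi_\sigma)=z+o(1)$. Second, there is $c_1>0$ such that (L3) applies within distance $c_1$ of $\xi_\sigma$, with $S_l$ the mode containing $z$.

Consider a trajectory with $|x_s-\xi_s|\le\rho c_1/2$, and follow it towards larger $\sigma$. The map $D_\sigma[p]$ is monotone, since its Jacobian is a positive multiple of a covariance matrix. Also $\sigma\,\mathrm d\xi_\sigma/\mathrm d\sigma=\xi_\sigma-z$. Thus, while $|x_\sigma-\xi_\sigma|\le c_1$,
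$$\sigma\frac{\mathrm d}{\mathrm d\sigma}|x_\sigma-\xi_\sigma|\le|x_\sigma-\xi_\sigma|+o(1).$$
By Grönwall's lemma, $|x_\sigma-\xi_\sigma|\le c_1/2+o(1)$ on all of $[s,\bar\sigma]$. So (L3) holds along the whole trajectory, and (A.4) gives $|\eta_k|\le Ce^{-c\tau}p^s$ at $x_s$. This bound therefore holds on the $\rho c_1/2$-neighborhood $\Gamma$ of $\{z+\rho^2(y-z):(y,z)\in\mathcal P\}$.

Take $X_0\sim p$. For $y\in B$,
$$\frac{|\eta_k|^{\sigma_*}(y)}{p^{\bar\sigma}(y)}=\mathbb E\Big[\frac{|\eta_k|}{p^s}(X_s)\,\Big|\,Y=y\Big]\le Ce^{-c\tau}+C\,\mathbb P(X_s\notin\Gamma\mid Y=y).$$
By (L1) and compactness, $(y,X_0)$ lies within $\rho c_1/4$ of $\mathcal P$ with conditional probability $1-O(e^{-c\tau})$. Given $X_0$ and $Y=y$, the law of $X_s$ is $\mathcal N(X_0+\rho^2(y-X_0),\rho^2\sigma_*^2\mathbf I)$. So the last probability is $O(e^{-c\tau})$. ∎

Let $\bar K$ be the kernel $K$ killed when the noisy point falls outside $B$. Write $\|\zeta\|_\alpha$ for the $L^\alpha(p^s)$ norm of $\mathrm d\zeta/\mathrm dp^s$.

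> **Lemma 5.** For each $\varepsilon\in(0,1)$ there is an integer $r_\varepsilon$, independent of $\tau$, such that $\|\zeta\bar K^{r_\varepsilon}\|_{1/\varepsilon}\le e^{\varepsilon\tau}\|\zeta\|$ for all finite signed measures $\zeta$.

*Proof.* We use Nelson's inequality [21] in the following form. If $U,U'$ are standard Gaussian vectors with correlation $\rho$, and $\alpha,\beta>1$ satisfy $(\alpha-1)(\beta-1)\ge\rho^2$, then
$$\mathbb E|f(U)G(U')|\le\|f(U)\|_{L^\alpha}\|G(U')\|_{L^\beta}.$$

Let $1<\alpha<\alpha'<\infty$ with $\rho^2(\alpha'-1)\le\alpha-1$, and let $\beta$ be conjugate to $\alpha'$. Take $\zeta=fp^s$ and $\varphi\in L^\beta(p^s)$, and put $G=\mathbf 1_B\,\varphi\circ F$. With $X_0\sim p$, conditioning on $X_0$ gives
$$|\zeta\bar K\varphi|=|\mathbb E[f(X_s)G(Y)]|\le\int\|f\|_{L^\alpha(\mathcal N(z,s^2\mathbf I))}\|G\|_{L^\beta(\mathcal N(z,\bar\sigma^2\mathbf I))}\,p(\mathrm dz).$$
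By (A.1) and Lemma 2(a), the second factor is at most $e^{o(\tau)}\|\varphi\|_{L^\beta(p^s)}$. Jensen's inequality and duality then give
$$\|\zeta\bar K\|_{\alpha'}\le e^{o(\tau)}\|\zeta\|_\alpha.\tag{A.10}$$

For arbitrary $\zeta$, (L2) gives $|\zeta|^{\sigma_*}\le e^{C\tau}\|\zeta\|p^{\bar\sigma}$ on $B$. Hence $\|\zeta\bar K\|_\infty\le e^{C\tau}\|\zeta\|$. Interpolating with $\|\zeta\bar K\|_1\le\|\zeta\|$ gives $\|\zeta\bar K\|_\alpha\le e^{\varepsilon\tau/2}\|\zeta\|$ for some fixed $\alpha>1$. Since $\rho<1$, finitely many applications of (A.10) raise the exponent to $1/\varepsilon$. ∎

> **Lemma 6.** There is $c_2>0$ such that $\|\mathsf{Law}(X^{(r)})-\sum_km_k^{(r)}\nu_k^s\|\le e^{-c_2\tau}$ for all $r\ge0$.

*Proof.* **Step 1: contraction within a mode.** Let $X_0\sim\nu_k$. We show that, uniformly over $f\in L^2(\nu_k^s)$,
$$\operatorname{Var}f(X_s)\le e^{o(\tau)}\mathcal E,\qquad\text{where }\mathcal E=\mathbb E\operatorname{Var}(f(X_s)\mid Y).\tag{A.11}$$
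Consider two conditionally independent posterior samples given $Y$. Since $\nu_k^{\bar\sigma}\le(2\pi\bar\sigma^2)^{-d/2}$, their joint density with respect to $\nu_k\otimes\nu_k$ is at least $2^{-d/2}e^{-\tau|z-z'|^2/4}$. So for $\varphi\in L^2(\nu_k)$ and $\varepsilon>0$,
$$\mathbb E\operatorname{Var}(\varphi(X_0)\mid Y)\ge ce^{-\tau\varepsilon^2/4}\iint_{|z-z'|\le\varepsilon}(\varphi(z)-\varphi(z'))^2\,\nu_k(\mathrm dz)\nu_k(\mathrm dz').$$
Cover $S_k$ by finitely many open balls of radius $\varepsilon/2$ centered in $S_k$. By connectedness, any two are joined by a chain of balls whose consecutive intersections have positive mass. Comparing the means of $\varphi$ along these chains shows that the double integral is at least $c_\varepsilon\operatorname{Var}\varphi(X_0)$. Since $\varepsilon$ is arbitrary,
$$\operatorname{Var}\varphi(X_0)\le e^{o(\tau)}\,\mathbb E\operatorname{Var}(\varphi(X_0)\mid Y).$$

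Now take $\varphi(X_0)=\mathbb E[f(X_s)\mid X_0]$. Given $X_0$, the Gaussian pair $(X_s,Y)$ has maximal correlation $\rho$. Therefore
$$\mathcal E\ge\mathbb E\operatorname{Var}(f(X_s)\mid Y,X_0)\ge(1-\rho^2)\,\mathbb E(f(X_s)-\varphi(X_0))^2.$$
The triangle inequality then gives $\mathbb E\operatorname{Var}(\varphi(X_0)\mid Y)\le C\mathcal E$. Since $\operatorname{Var}f(X_s)=\operatorname{Var}\varphi(X_0)+\mathbb E(f(X_s)-\varphi(X_0))^2$, (A.11) follows.

**Step 2: an exactly invariant kernel.** Couple $F(Y)$ maximally with a variable $X'\sim\nu_k^s$. Let $K_k$ be the kernel that adds noise and then samples from the conditional law of $X'$ given $Y$. This kernel preserves $\nu_k^s$, so it does not increase $L^2(\nu_k^s)$ norms of densities. By (A.11), it multiplies their variance by at most $1-e^{-o(\tau)}$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$\|(f\nu_k^s)(K-K_k)\|\le2\|f\|_{L^2(\nu_k^s)}e^{-c_0\tau/2}.$$
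Put $L=\lceil e^{c_0\tau/8}\rceil$. Telescoping over $L$ steps and using the variance contraction gives
$$\|(f\nu_k^s)K^L-\nu_k^s(f)\,\nu_k^s\|\le Ce^{-c_0\tau/4}\quad\text{whenever }\|f\|_{L^2(p^s)}\le e^{c_0\tau/8}.\tag{A.12}$$

**Step 3: conclusion.** Apply Lemma 5 with $\varepsilon=\min(1/2,c_0/8)$. If $r\ge L+r_\varepsilon$, then by (A.6) the law of $X^{(r-L)}$ is exponentially close to a measure $fp^s=\sum_ka_kf\nu_k^s$ to which (A.12) applies. If $r<L+r_\varepsilon$, Lemma 4 puts the law of $X^{(r)}$ within $re^{-c_0\tau}$ of the initial mixture.

In both cases the law of $X^{(r)}$ is exponentially close to a combination of the $\nu_k^s$. Evaluating on the cells $V_k$ identifies the coefficients with $m_k^{(r)}$, up to exponentially small errors. ∎

### A.4 Proof of Proposition 1

**Step 1: the flux through an edge.** Use the notation of Section A.2 and put $\phi=K\mathbf 1_{V_J}-\mathbf 1_{V_J}$. We prove that, uniformly in $r$,
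$$m^{(r+1)}(J)-m^{(r)}(J)=\mathbb E\phi(X^{(r)})=m_i^{(r)}P(i,j)-m_j^{(r)}P(j,i)+o(\omega).\tag{A.13}$$
Since $\rho<1$,
$$\nu_I^s(V_J)+\nu_J^s(V_I)\le n\,\mathbb P(s|Z|\ge\Delta/2)=o(\omega).\tag{A.14}$$
Also $|\phi|=\mathbf 1_{V_I}K(\cdot,V_J)+\mathbf 1_{V_J}K(\cdot,V_I)\le1$. Lemma 3(b) therefore gives
$$p^s(|\phi|)=O(\omega),\qquad\nu_k^s(\phi)=\mathbf 1_{k=i}P(i,j)-\mathbf 1_{k=j}P(j,i)+o(\omega).\tag{A.15}$$

We next show that $\eta_kK^r\phi=o(\omega)$ for each fixed $r$. For $r\ge1$, Lemma 4, Lemma 2(a) and (A.6) bound $|\eta_kK^r|$ by $C^re^{-c_0\tau}p^s$ plus a measure of mass $o(\omega)$. The claim then follows from (A.15).

For $r=0$, we must bound the mass that $(\mathbf 1_{V_I}|\eta_k|)^{\sigma_*}$ gives to $F^{-1}(V_J)$. By (A.6), (A.14) and Lemma 4, after discarding mass $o(\omega)$ its density is at most
$$\min\big(C\nu_I^{\bar\sigma},\,e^{-c_0\tau}p^{\bar\sigma}\big).$$
Fix $l\in\mathbb R$. The set $\{\ell\ge l\}$ contributes at most $CA_+(l)$. On $\{\ell<l\}$ we have $p^{\bar\sigma}\le(1+e^l)\nu_I^{\bar\sigma}$, so this set contributes $o(1)\,\nu_I^sK(V_J)=o(\omega)$. By Lemma 3(a), letting $l\to\infty$ shows that the total is $o(\omega)$. The term with $I$ and $J$ exchanged is handled in the same way.

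Telescoping now gives
$$\nu_k^sK^r\phi=\nu_k^s(\phi)+o(\omega)\quad\text{for each fixed }r.\tag{A.16}$$

Choose $\varepsilon\in(0,1)$ with $\varepsilon(1+\Delta^2)<c_2$. For $r\ge r_\varepsilon$, write
$$\mathsf{Law}(X^{(r-r_\varepsilon)})=\sum_km_k^{(r-r_\varepsilon)}\nu_k^s+\zeta.$$
By (A.6), Hölder's inequality, and Lemmas 5 and 6,
$$|\zeta K^{r_\varepsilon}\phi|\le\|\zeta\bar K^{r_\varepsilon}\|_{1/\varepsilon}\,p^s(|\phi|)^{1-\varepsilon}+o(\omega)\le Ce^{(\varepsilon-c_2)\tau}\omega^{1-\varepsilon}+o(\omega)=o(\omega).$$
Lemmas 4 and 6 also give $m^{(r-r_\varepsilon)}=m^{(r)}+o(1)$. Combining these facts with (A.15) and (A.16) proves (A.13). For $r<r_\varepsilon$, apply (A.16) directly to the initial mixture.

**Step 2: the errors do not accumulate.** A zero-sum vector on the vertices of a tree is determined by its sums over one side of each edge. So (A.13) implies that, for every $f\in\mathbb R^n$,
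$$m^{(r+1)}f=m^{(r)}Pf+\sum_{\{i,j\}\in T}\epsilon_{ij}^{(r)}\omega_{ij}(f_j-f_i),\qquad\epsilon_*:=\sup_{r,\{i,j\}}|\epsilon^{(r)}_{ij}|\to0.$$
The matrix $P$ is irreducible and reversible, and its diagonal entries exceed $1/2$ for large $\tau$. It therefore has an orthonormal eigenbasis in $L^2(\mu)$, with eigenvalues in $[0,1]$.

Let $f$ be a nonconstant element of this basis, with $Pf=(1-\beta)f$ and $\beta\in(0,1]$. Sum $\mu_k(f-Pf)_k$ over $k\in J$. By reversibility all edges inside $J$ cancel, which leaves
$$\beta\sum_{k\in J}\mu_kf_k=\tfrac12\omega_{ij}\sqrt{\mu_i\mu_j}\,(f_j-f_i).$$
Hence $\omega_{ij}|f_j-f_i|\le C\beta$ on every edge, and
$$|(m^{(R)}-m^{(0)}P^R)f|\le C\epsilon_*\,\beta\sum_{r\ge0}(1-\beta)^r=C\epsilon_*.$$
The left side vanishes for constant $f$, and $\mu$ does not depend on $\tau$. Thus $\sup_R|m^{(R)}-m^{(0)}P^R|\to0$. Since $m^{(0)}=m+o(1)$, Lemma 6 gives the first assertion.

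**Step 3: the stationary law.** By (A.5), the function $\mathcal V(x)=|x|$ satisfies $K\mathcal V\le\rho\mathcal V+C$. On each sublevel set of $\mathcal V$, the measures $K(x,\cdot)$ have a common nonzero minorant, because the Gaussians $\mathcal N(x,\sigma_*^2\mathbf I)$ do. Under these two conditions, Harris' theorem [22] gives a unique stationary law and convergence to it in total variation. Letting $R\to\infty$ in the first assertion and using $mP^R\to\mu$ completes the proof. ∎

### A.5 Remaining proofs

*Proof of Lemma 1.* Put $W=2w-1$. For $|y|<\log W$, the number $\psi=e^y$ solves (3.2) exactly when
$$\log\lambda=\log\frac{W-e^{-y}}{W-e^y}=\sum_{k\ge1}\frac{2\sinh(ky)}{kW^k}.$$
The right side is an odd increasing bijection from $(-\log W,\log W)$ onto $\mathbb R$. It is strictly convex for $y\ge0$, and its slope at zero is $2/(W-1)=1/(w-1)$. Its inverse is the function in the statement. ∎

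*Proof of Corollary 1.* Put $\tilde m=mP^R$ and fix an edge $\{i,j\}$. Each step changes the mass of $J$ by $O(\omega_{ij})$, so
$$|\tilde m(J)-m(J)|\le CR\,\omega_{ij}.$$
The spectrum of $P$ lies in $[0,1]$, so $P^{R+1}-P^R=O(1/R)$. The flux through the edge at time $R$ equals $\frac12\omega_{ij}\sqrt{\mu_i\mu_j}\,(\tilde m_i/\mu_i-\tilde m_j/\mu_j)$. Hence
$$\Big|\frac{\tilde m_i}{\mu_i}-\frac{\tilde m_j}{\mu_j}\Big|\le\frac{C}{R\,\omega_{ij}}.\tag{A.17}$$
By (A.3), $R\omega_{ij}\to0$ on edges longer than $h$, and $R\omega_{ij}\to\infty$ on shorter ones. In the limit, each component keeps its mass and $\tilde m/\mu$ is constant on it. ∎

*Proof of Corollary 2.* Suppose the claim fails. By Proposition 1 and (3.1), $bP^R\to(\pi_k)_k$ along some sequence of pairs $(\sigma_*,R)$ with $\sigma_*\to0$. Let $\{i,j\}$ be the shortest edge of $T$ with $\gamma_i\ne\gamma_j$, say $\gamma_j>\gamma_i$. By Lemma 1,
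$$\frac{b_j}{b_i}<\frac{\mu_j}{\mu_i}<\frac{\pi_j}{\pi_i}.\tag{A.18}$$
Hence (A.17) forces $R\omega_{ij}$ to stay bounded. By (A.3), suppressing all jumps along longer edges then changes $P^R$ by $o(1)$.

Let $\mathcal C$ be the component containing $\{i,j\}$ after this suppression, and let $\tilde P$ be the walk on it. Define $f=b/\mu-b(\mathcal C)/\mu(\mathcal C)$ on $\mathcal C$. Since $\tilde P$ is reversible with nonnegative spectrum,
$$\sum_{k\in\mathcal C}(bP^R)_kf_k=\langle\tilde P^Rf,f\rangle_\mu+o(1)\ge o(1).$$
On each side of $\{i,j\}$ within $\mathcal C$, the classifier is constant, and hence so are $b/\mu$ and $\pi/\mu$. By (A.18), these two functions are ordered in opposite ways across the edge. Thus $\sum_{k\in\mathcal C}\pi_kf_k<0$, a contradiction. ∎

*Proof of Corollary 3.* Place $n=3N+2$ atoms at $2,4,\dots,2^n$. Their pairwise distances are distinct, and $T$ is the path through them in order. Let $\gamma_1,\gamma_2,\dots$ repeat the pattern $1,\lambda^{-2},\lambda^{-1}$, so that $\gamma_1=1$ and $\gamma_n=\lambda^{-2}$. Any positive conditional weights $b$ can be realized by taking $a_k\propto b_k/\gamma_k$. By (3.3),
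$$\frac{\mu_n}{\mu_1}=\frac{b_n}{b_1}\,\frac{\vartheta^N}{\psi_w(\lambda^2)},\qquad\vartheta=\frac{\psi_w(\lambda)^2}{\psi_w(\lambda^2)},$$
and $\vartheta>1$ by Lemma 1.

Set $b_n=\varepsilon/2$ and choose $N$ with $b_n\vartheta^N/\psi_w(\lambda^2)\ge2/\varepsilon$, so that $\mu_1\le\varepsilon/2$. Since $\mu_k/\mu_n\le(2w-1)^nb_k/b_n$, we can then take $b_2,\dots,b_{n-1}$ so small that these atoms have total mass at most $\varepsilon/2$ under both $b$ and $\mu$. This gives $b_1\ge1-\varepsilon$ and $\mu_n\ge1-\varepsilon$. Finally, $\pi_1\ge b_1$ because $\gamma_1$ is maximal. ∎
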